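# Bounding the Worst-class Error Optimally: A Pairwise Boosting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the worst-class error can be made by boosting. Saito, Matsuo, Uchida and Suehiro assume a weak learner that, for any weights on the $K$ classes, has error below $\varepsilon$ on classes of total weight at least $1/2+\gamma$. They state that a majority vote then has error below $\varepsilon$ on every class. We show that no classifier can guarantee this, and we find the exact replacement. Let $\lambda=(1+2\gamma)/(4\gamma)$. The optimal worst-class error is $\min\{1,2\lambda\varepsilon\}$ for weighted votes, $\min\{1,(\lambda+1)\varepsilon\}$ for deterministic ensembles, and $\min\{\lambda\varepsilon,\,1-(1/2+\gamma)(1-\varepsilon)\}$ for randomized ensembles. For example, $\gamma=0.1$ and $\varepsilon=10\%$ give 60%, 40% and 30%. Our algorithm weights pairs of classes. It attains $(\lambda+1)\varepsilon$ and $\lambda\varepsilon$ up to any fixed factor above one in $O(\gamma^{-1}\log K)$ rounds, instead of $O(\gamma^{-2}\log K)$, and this number is optimal for large $K$. We also give generalization bounds that do not depend on the number of rounds.

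## I. Introduction

A learner that is accurate on most classes may still sacrifice the others. Saito et al. [1] proposed to protect every class by boosting such a learner. Let $S_k$ be the training instances of class $k\in[K]$, and let $\hat R_{S_k}(h)$ be the error rate of $h$ on them. The quantity to be bounded is
$$\hat U_S(h)=\max_{k\in[K]}\hat R_{S_k}(h).$$
Fix $\theta\in[0,1)$ and put $\varepsilon=1-\theta$. We say that $h$ *passes* class $k$ if $\hat R_{S_k}(h)<\varepsilon$. The weak learner receives class weights and returns a hypothesis that passes classes of total weight at least $1/2+\gamma$. Theorem 1 of [1] states that the majority vote $\bar h$ of the returned hypotheses satisfies $\hat U_S(\bar h)<\varepsilon$. Theorem 2 of [1] derives a generalization bound from it.

A toy example shows that this conclusion is out of reach. Take three classes with five instances each. Every class has one private instance, and every two classes share two instances. Define $h_j$ as follows:

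- It labels the private instances correctly.
- It gives each instance shared with class $j$ to the other class.
- It splits the remaining two instances evenly between their two classes.

Then $h_j$ has error 80% on class $j$ and 20% on the others. Let $\theta=0.75$. The minimizer of the weighted error over $\{h_1,h_2,h_3\}$ fails only a lightest class, so it is a weak learner with $\gamma=1/6$. Yet every classifier makes at least six mistakes on the fifteen labeled instances. Its worst-class error is therefore at least 40%, while $\varepsilon=25\%$. Large samples from these three class distributions contradict the generalization bound in the same way. The gap in [1] is the step asserting that a vote can fail a class only if at least half of its members fail that class.

This paper finds the best guarantee that the assumption does allow. Write
$$\alpha=\frac12+\gamma,\qquad \lambda=\frac{\alpha}{2\gamma}.$$
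The table summarizes the bounds for $0<\gamma<1/2$ and $0<\eta\le1$.

| Method | Worst-class training error | Rounds |
|---|---|---|
| Vote of [1], as stated | $\varepsilon$ (false) | $O(\gamma^{-2}\log K)$ |
| Vote of [1], repaired in Section VI-B | $(1+\gamma)\varepsilon/\gamma$ | $O(\gamma^{-2}\log K)$ |
| Limit of all weighted votes | $\min\{1,2\lambda\varepsilon\}$ | any |
| Ours, deterministic | $((1+\eta)\lambda+1)\varepsilon$ | $O(\gamma^{-1}\eta^{-2}\log K)$ |
| Ours, randomized | $(1+\eta)\lambda\varepsilon$ | $O(\gamma^{-1}\eta^{-2}\log K)$ |

Our contributions are the following.

- We give a boosting algorithm that attains the last two rows under the assumption used in [1] (Theorem 1).
- We determine the optimal worst-class error exactly for votes, deterministic ensembles and randomized ensembles. This covers every $\theta$ and every $\alpha\in(0,1)$, including learners that pass only a minority of the classes (Theorem 2).
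- We prove that order $\gamma^{-1}\log K$ rounds are necessary for large $K$. The factor $\eta^{-2}$ is also necessary when the weights are computed from pass/fail feedback, as they are here and in [1] (Theorem 4).
- We prove generalization bounds for both of our ensembles, and show that the coefficient of the generalization gap in the randomized bound is optimal (Theorem 5 and Proposition 7).

## II. Related work

### A. Class-wise and group-wise error

Multiplicative weights turn a weighted error minimizer into a mixture with small worst-group error [2]. Randomized ensembles are also used for tail risk [3]. Under the present assumption, the weighted error is only known to be at most $1-\alpha\theta$, so the mixture bound does not vanish with $\varepsilon$.

Collaborative learning combines hypotheses that are good for most distributions by a vote, which is analyzed with Markov's inequality [4], [5]. We use that argument to repair the bound for the algorithm of [1].

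Randomized predictors have been derandomized for label-consistent distributions [6] and, by rounding on cells, for multicalibration [7]. Overlapping classes are not label-consistent, and Theorem 2 shows that determinism has a price here.

The closest aggregation result is due to Ahn, Özgür and Pilanci [8]. Their experts are perfect on known subsets of classes. They show that perfect classification is possible exactly when every pair of classes shares an expert, and they predict the class with the highest vote rate among its own experts. We use the same vote rates, but our experts make errors and their subsets are chosen by an adversary.

### B. Boosting

Standard boosting [9] and multi-objective boosting [10] require a weak learner that succeeds under reweightings of the *instances*. They do not apply when only the classes can be reweighted. Alon et al. [11] showed that separating pairs of instances, together with an aggregation rule more general than a vote, reduces the number of rounds to $\tilde O(1/\gamma)$. Our pair weights adapt their idea to classes. We must additionally control how often each pair is covered relative to its members. Our random lower-bound construction for the number of rounds is in the spirit of [12], [13].

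### C. Rounding

Rounding a fractional assignment while losing one item per agent goes back to Lenstra, Shmoys and Tardos [14], and an unbiased version appears in [15]. Bansal [16] obtains concentration for all linear functions at the cost of a larger loss. Our Lemma 3 is a variant of these procedures that keeps the one-item loss and gives subgaussian concentration within each class. The tree in our deterministic lower bound is adapted from the integrality-gap construction of Verschae and Wiese [17].

## III. Preliminaries

Let $X$ be the instance space, $Y=[K]$ with $K\ge2$, and $H\subseteq Y^X$. Each $S_k$ is a multiset of $n_k\ge1$ instances. We identify it with its empirical distribution, so any finitely supported distribution with rational masses can serve as $S_k$.

A randomized classifier is a map $q:X\to\Delta_K$ into the probability simplex. For a class distribution $D_k$, its errors are
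$$R_{D_k}(q)=\mathbb E_{x\sim D_k}[1-q_k(x)],\qquad U_D(q)=\max_k R_{D_k}(q).$$
The training errors $\hat R_{S_k}(q)$ and $\hat U_S(q)$ are defined likewise. We write $I(\cdot)$ for the indicator and $a_+=\max\{a,0\}$.

## IV. Formulations for bounding worst-class error

### A. Weak learnability

Let $r_k(h)=I(\hat R_{S_k}(h)<\varepsilon)$. We state weak learnability in the weighted, empirical form in which the proof of [1] uses it.

**Definition 1.** Let $-1/2<\gamma<1/2$. A *$(\gamma,\theta)$-weak learner for $S$* answers every query $\boldsymbol w\in\Delta_K$ with some $h\in H$ satisfying $\boldsymbol w\cdot\boldsymbol r(h)\ge\alpha$. Its answer may depend on earlier queries.

If each of $T$ calls may fail with probability $\delta/T$, as in [1], our upper bounds hold with an additional failure probability $\delta$.

For lower bounds we use a simple consequence of averaging:

> $(\ast)$ If a finitely supported random hypothesis passes each class with probability at least $\alpha$, then its support contains a valid answer to every query.

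### B. Three kinds of ensembles

A booster calls the weak learner finitely many times and outputs a function of the vector $c(x)=(h_1(x),\dots,h_T(x))$. We call each $c\in Y^T$ a *cell*. We distinguish three kinds of output:

- a plurality vote with nonnegative weights on the $h_t$;
- a deterministic ensemble, given by a map $Y^T\to Y$;
- a randomized ensemble, given by a map $Y^T\to\Delta_K$.

For each kind, consider the numbers $u$ such that some booster guarantees $\hat U_S\le u$ for every $K$, every $S$ and every $(\gamma,\theta)$-weak learner. We denote their infima by $V_{\rm vote}$, $V_{\rm det}$ and $V_{\rm rand}$.

## V. Bounding worst-class error by pairwise boosting

### A. Reformulation as a condition on pairs

Let $G_k$ be the set of rounds whose hypothesis passes class $k$. For $G_k\ne\emptyset$, define
$$d_k(c)=\frac1{|G_k|}\sum_{t\in G_k}I(c_t\ne k).$$
The mean of $d_k(c(x))$ over $S_k$ is below $\varepsilon$. We would therefore obtain error $\Lambda\varepsilon$ by predicting each $k$ with probability at least $1-\Lambda d_k$. Lemma 2 shows that these $K$ demands are compatible whenever
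$$0<|G_k|\le\Lambda\,|G_k\cap G_j|\qquad\text{for all }k\ne j.\tag{1}$$
The task of the booster is to establish (1).

### B. Boosting algorithm

> **Algorithm 1.** Inputs: $S$, a $(\gamma,\theta)$-weak learner with $0<\gamma<1/2$, and $\eta\in(0,1]$.
>
> 1. Set $z=\eta/6$, $b=(1-z)/\lambda$, $\Lambda=(1+\eta)\lambda$ and $T=\lceil\ln K/(\gamma z^2)\rceil$. Set $p_1(k,j)=1$ for all ordered pairs $k\ne j$.
> 2. For $t=1,\dots,T$, query the weak learner with
> $$w_{t,i}\ \propto\ (1-b)\sum_{j\ne i}p_t(i,j)+\sum_{k\ne i}p_t(k,i).$$
> Receive $h_t$, put $\boldsymbol r_t=\boldsymbol r(h_t)$, and update
> $$p_{t+1}(k,j)=p_t(k,j)\bigl(1-z\,r_{t,k}(r_{t,j}-b)\bigr).$$
> 3. Set $q_k(c)=(1-\Lambda d_k(c))_+$, and add any remaining probability to the first class minimizing $d_k(c)$. The randomized output is $q(x)=q(c(x))$.
> 4. Let $\mu_{ck}$ be the fraction of $S_k$ in cell $c$. Round $q$ to a map $g:Y^T\to Y$ by Lemma 3. The deterministic output is $\bar h(x)=g(c(x))$.

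**Outline.** The weight of $(k,j)$ grows when $k$ is passed without $j$, and shrinks when both are passed. The weak learner still receives only class weights.

**Difference from the algorithm of [1].** That algorithm makes every class pass in more than half of the rounds, which requires controlling frequencies near $1/2$ to additive accuracy $\gamma$. We control pair frequencies of order $\gamma$ to *relative* accuracy $\eta$. This saves a factor $1/\gamma$ in the number of rounds.

## VI. Theoretical analysis

### A. Guarantee of training worst-class error

**Theorem 1.** *Algorithm 1 makes $\lceil36\ln K/(\gamma\eta^2)\rceil$ calls. Let $e_k=\max_{t\in G_k}\hat R_{S_k}(h_t)<\varepsilon$. For every $k$,*
$$\hat R_{S_k}(q)\le\Lambda e_k,\qquad \hat R_{S_k}(\bar h)\le(\Lambda+1)e_k.$$
*In particular, $\hat U_S(q)<(1+\eta)\lambda\varepsilon$ and $\hat U_S(\bar h)<((1+\eta)\lambda+1)\varepsilon$.*

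The argument of [1] is valid when passing a class means making no mistake on it. In that case $e_k=0$, and Theorem 1 gives the same conclusion with $O(\gamma^{-1}\log K)$ calls. The proof uses three lemmas.

**Lemma 1.** *After step 2, condition (1) holds.*

*Proof.* Since $\lambda>1$, we have $0<b<1$. Let $P_t=\sum_{k\ne j}p_t(k,j)$. The normalizing constant of $\boldsymbol w_t$ is $(2-b)P_t$. For bits $r,r'$ we have $r(r'-b)\ge(1-b)r+r'-1$. Therefore
$$\sum_{k\ne j}p_t(k,j)\,r_{t,k}(r_{t,j}-b)\ge P_t\bigl((2-b)\,\boldsymbol w_t\cdot\boldsymbol r_t-1\bigr)\ge P_t(2\gamma-b\alpha)=2\gamma zP_t.$$
Hence $P_{T+1}\le K(K-1)e^{-2\gamma z^2T}<1$.

The weight of $(k,j)$ is unchanged when $k$ fails. It is multiplied by $1+zb$ when only $k$ passes, and by $1+zb-z\ge(1+zb)(1-z)$ when both pass. Thus
$$(1+zb)^{|G_k|}(1-z)^{|G_k\cap G_j|}<1.$$
It follows that $G_k\cap G_j\ne\emptyset$ and
$$\frac{|G_k|}{|G_k\cap G_j|}<\frac{-\ln(1-z)}{\ln(1+zb)}\le\frac{1+zb}{(1-z)b}\le\frac{\lambda}{(1-z)^3}\le\frac{\lambda}{1-\eta/2}\le\Lambda.\qquad\square$$

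**Lemma 2.** *Under (1), $\sum_k(1-\Lambda d_k(c))_+\le1$ for every cell $c$.*

*Proof.* Let $A=\{k:\Lambda d_k(c)<1\}$, which we may assume is nonempty. Choose $j\in A$ with the smallest $|G_j|$. Keeping only the rounds in $G_j$ gives
$$\sum_{k\in A}d_k(c)\ge\sum_{t\in G_j}\ \sum_{k\in A:\,t\in G_k}\frac{I(c_t\ne k)}{|G_k|}.$$
In each inner sum at most one indicator vanishes, and the largest coefficient is $1/|G_j|$. So the right side is at least
$$\sum_{k\in A\setminus\{j\}}\frac{|G_k\cap G_j|}{|G_k|}\ge\frac{|A|-1}{\Lambda}.$$
Hence $\sum_{k\in A}(1-\Lambda d_k(c))\le1$. $\square$

**Lemma 3.** *Let $Z$ be a finite set, $q:Z\to\Delta_K$, and $\mu_{ck}\ge0$ for $c\in Z$, $k\in[K]$. There is a random map $g:Z\to[K]$ such that, for every $k$, the vector $\xi^k=(q_k(c)-I(g(c)=k))_{c\in Z}$ has two properties:*

*(a) $\sum_c\mu_{ck}\xi^k_c\le\max\{\mu_{ck}:0<q_k(c)<1\}$ always, where $\max\emptyset=0$;*

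*(b) $\mathbb E\,e^{u\cdot\xi^k}\le e^{\|u\|_2^2/2}$ for all $u\in\mathbb R^Z$.*

*Proof.* Start with $y_{ck}=q_k(c)$. At each step, let $F$ be the set of variables strictly between 0 and 1. Only these variables move. A class is *protected* until the first time its variables in $F$ sum to at most 1. While $F\ne\emptyset$, consider the following equations in $v\in\mathbb R^F$:
$$\sum_kv_{ck}=0\ \text{ for each cell meeting }F,\qquad \sum_c\mu_{ck}v_{ck}=0\ \text{ for each protected class}.$$

*A nonzero solution exists.* A cell meeting $F$ has at least two variables in $F$, and they sum to 1. So $\sum_F(1-y_{ck})$ is at least the number of cell equations. Also, $\sum_Fy_{ck}$ strictly exceeds the number of protected classes. Adding the two shows that $|F|$ exceeds the number of equations.

*A minimal solution moves at most four variables of each class.* Take a nonzero solution $v$ with inclusion-minimal support $E$, and restrict the coefficient matrix to the columns in $E$. By minimality its rank is $|E|-1$, so it has $\rho\ge|E|-1$ nonzero rows. Each such row $i$ has $\deg(i)\ge2$ nonzero entries, because $v$ is nonzero throughout $E$. Each column has one nonzero entry in its cell row and at most one more, in its class row. If $s$ columns have only one, then
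$$s+\sum_i(\deg(i)-2)=2|E|-2\rho\le2.$$
A column of class $k$ either meets the row of $k$ or is among these $s$ columns. So there are at most four columns of class $k$.

*The walk.* Move $y$ to one of the two endpoints of the segment $\{y+\tau v:\tau\in\mathbb R\}\cap[0,1]^{Z\times[K]}$, with probabilities that make the expected move zero. Each step removes a variable from $F$ and preserves the cell sums. The walk therefore ends at the indicator of a map $g$.

For (a), the sum $\sum_c\mu_{ck}y_{ck}$ is constant while $k$ is protected. When protection ends, the variables of $k$ that can still move sum to at most 1, and all were fractional initially. So the sum can fall by at most the stated maximum.

For (b), let
$$\Phi(y)=\prod_c\bigl(1-y_{ck}+y_{ck}e^{-4u_c}\bigr)^{1/4}.$$
Along each segment at most four factors vary. The geometric mean of four positive affine functions is concave, so $\mathbb E\,\Phi$ never increases. At the end, $\Phi=\exp(-\sum_cu_cI(g(c)=k))$. At the start, Hoeffding's lemma gives $\Phi\le\exp(-\sum_cu_cq_k(c)+\|u\|_2^2/2)$. This proves (b). $\square$

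*Proof of Theorem 1.* By Lemmas 1 and 2, step 3 is well defined and $1-q_k\le\Lambda d_k$. Averaging over $S_k$ gives $\hat R_{S_k}(q)\le\Lambda e_k$.

If $q_k(c)<1$, then $d_k(c)>0$. So some $h_t$ with $t\in G_k$ differs from $k$ on the whole cell $c$, which implies $\mu_{ck}\le e_k$. Lemma 3(a) now gives
$$\hat R_{S_k}(\bar h)-\hat R_{S_k}(q)=\sum_c\mu_{ck}\xi_c^k\le e_k.\qquad\square$$

Although there are $K^T$ cells, only those containing a sample point need linear algebra. In any other cell, two fractional variables already support a minimal solution. Processing these cells first, one at a time, amounts to drawing each $g(c)$ independently from $q(c)$. Such a label can be drawn and stored when it is first needed.

### B. Optimality of the error

**Theorem 2.** *For $0<\gamma<1/2$ and $\theta\in[0,1)$,*
$$V_{\rm vote}=\min\{1,2\lambda\varepsilon\},\qquad V_{\rm det}=\min\{1,(\lambda+1)\varepsilon\},\qquad V_{\rm rand}=\min\{\lambda\varepsilon,1-\alpha\theta\}.$$
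*For $-1/2<\gamma\le0$, $V_{\rm vote}=V_{\rm det}=1$. For every $\alpha\in(0,1)$, with $m=\lfloor1/\alpha\rfloor$,*
$$V_{\rm rand}=1-\psi_\alpha(\theta),\qquad \psi_\alpha(\theta)=\max\left\{\alpha\theta,\ \frac1m-\frac{\alpha(1-\theta)}{m((m+1)\alpha-1)}\right\}.\tag{2}$$

*Proof.* For $m=1$, formula (2) is the first formula for $V_{\rm rand}$. We prove the upper bounds and then give three constructions.

**Upper bounds.** The bound on $V_{\rm det}$ follows from Theorem 1 as $\eta\to0$. For the other two, run Hedge on the classes as in [1]. With a suitable step size it guarantees [18, Theorem 2.2]
$$\sum_t\boldsymbol w_t\cdot\boldsymbol r_t\le\min_k|G_k|+\sqrt{(T/2)\ln K}.$$
So for any $\alpha'<\alpha$ and large $T$, every $|G_k|\ge\alpha'T$. The number $a_k=\alpha'(1-d_k(c))$ is then at most the fraction of all votes cast for $k$. Hence $\sum_ka_k\le1$ and $a_k\le\alpha'$. The mean of $a_k$ over $S_k$ is at least $\alpha'\theta$.

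Suppose $\alpha'>1/2$. If the plurality vote errs on an instance of class $k$, then $a_k\le1/2$, that is, $d_k\ge1-1/(2\alpha')$. By Markov's inequality, its class error is at most $2\alpha'\varepsilon/(2\alpha'-1)$. This tends to $2\lambda\varepsilon$ as $\alpha'\to\alpha$. The regret bound $\gamma T/2$ assumed in [1] gives $\alpha'=(1+\gamma)/2$, and hence the repaired bound in Section I.

For (2), take $\alpha'\in(1/(m+1),\alpha)$ and define
$$\phi(a)=sa-\frac{s-1}{m+1},\qquad s=\frac1{m((m+1)\alpha'-1)}\ge1.$$
Then $\phi(\alpha')=1/m$. We claim that $\sum_k\phi(a_k)_+\le1$. If at most $m$ terms are positive, this holds because each is at most $1/m$. Otherwise the sum is at most $s-(s-1)=1$.

We may therefore predict each $k$ with probability at least $\phi(a_k)$, which gives every class accuracy at least $\phi(\alpha'\theta)$. Alternatively, predicting each $k$ with probability at least $a_k$ gives accuracy $\alpha'\theta$. The better of the two is $\psi_{\alpha'}(\theta)$, which tends to $\psi_\alpha(\theta)$.

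**Lower bound for randomized classifiers.** Choose a rational $\alpha'\in[\alpha,1)$ with $\lfloor1/\alpha'\rfloor=m$ and a rational $\theta'\in(\theta,1)$. They can be arbitrarily close to $\alpha$ and $\theta$. The graph of $\psi_{\alpha'}$ over $(0,1]$ is the polygonal line through the points
$$Q_\rho=\bigl(\min\{1,1/(\alpha'\rho)\},\ 1/\rho\bigr),\qquad\rho=m,m+1,\dots$$
So $(\theta',\psi_{\alpha'}(\theta'))$ is a rational convex combination of some $Q_\ell$ and $Q_{\ell+1}$.

Choose $N$ divisible by $\ell(\ell+1)$ such that $a=\alpha'N$ is an integer. The classes are the $a$-subsets $A$ of $\mathbb Z_N$. For $\rho\in\{\ell,\ell+1\}$, let $A_1,\dots,A_\rho$ be the cyclic intervals of length $a$ that start at the multiples of $N/\rho$. Let $B_i$ consist of the first $\min\{a,N/\rho\}$ elements of $A_i$. The $A_i$ are distinct, and the $B_i$ are disjoint.

The instances are the pairs $(\rho,\sigma)$, where $\sigma$ is a permutation of $\mathbb Z_N$. Let $D_A^\rho$ be the law of $(\rho,\sigma)$ when $i\in[\rho]$ is uniform and $\sigma$ is uniform subject to $\sigma(A_i)=A$. This law is uniform on $\rho N!/K$ instances, out of $N!$ with first coordinate $\rho$. Hence the accuracies of any randomized classifier on the $D^\rho_A$ average to at most $1/\rho$.

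For $t\in\mathbb Z_N$, let $h_t(\rho,\sigma)=\sigma(A_i)$ if $t\in\sigma(B_i)$, and let it be arbitrary if there is no such $i$. Given $i$ and $\sigma(A_i)=A$, the set $\sigma(B_i)$ is a uniform subset of $A$ of its size. So for $t\in A$, the accuracy of $h_t$ on $D_A^\rho$ is at least $|B_i|/a=\min\{1,1/(\alpha'\rho)\}$.

Let $S_A$ be the mixture of $D_A^\ell$ and $D_A^{\ell+1}$ with the coefficients above. Then $h_t$ has accuracy at least $\theta'>\theta$ on every $A\ni t$, so $(\ast)$ applies with $t$ uniform. Every randomized classifier has accuracy at most $\psi_{\alpha'}(\theta')$ on some class. Letting $(\alpha',\theta')\to(\alpha,\theta)$ proves (2).

**Lower bound for deterministic classifiers.** If $\alpha\le1/2$, take two classes consisting of the same single instance. The two constant hypotheses satisfy $(\ast)$, and every deterministic classifier has worst-class error 1.

Now let $\gamma>0$ and $u<\min\{1,(\lambda+1)\varepsilon\}$. Choose integers $M>s\ge1$ and a positive rational $\varepsilon'<\varepsilon$ such that $\lambda'=M/s<\lambda$ and $u<(1+\lambda')\varepsilon'\le1$. Define
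$$f_0=0,\qquad o_i=1-\alpha+f_i/\lambda',\qquad f_{i+1}=\min\{\alpha,o_i\}.$$
Since $f_i\le\alpha$, we have $o_i-f_i\ge\alpha(1/\lambda'-1/\lambda)>0$. So $f_L=\alpha$ for some $L\ge2$.

Build a tree whose root has one child, whose vertices at depths $1,\dots,L-1$ have $M$ children each, and whose leaves have depth $L$. The vertices are the classes, and each edge is an instance. The root and the leaves put all their mass on their only edge. Every other vertex, called *inner*, puts mass $\varepsilon'$ on its upper edge, $\varepsilon'/s$ on each lower edge, and the rest on a private instance.

Consider a deterministic classifier with worst-class error below 1. It gives the root and the leaves their edges. So some inner vertex is denied its upper edge, and we take a deepest such vertex. All its children receive their upper edges. Its error is therefore at least $(1+\lambda')\varepsilon'>u$.

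It remains to verify $(\ast)$. Label the private instances correctly. From the top down, give each vertex a random state: *free*, *burdened* or *out*. The root is out with probability $1-\alpha$ and burdened otherwise. At a vertex of depth $i<L$, proceed as follows.

1. An out vertex offers all its lower edges. A free vertex offers $s$ of them, chosen uniformly. A burdened vertex offers none.
2. Each offered edge is labeled with the child with probability $f_{i+1}/o_i$. All other lower edges are labeled with the parent.
3. A child that receives its edge is free. Any other child is out with probability $(1-\alpha)/(1-f_{i+1})$ and burdened otherwise.

If a vertex of depth $i$ is free with probability $f_i$ and out with probability $1-\alpha$, then each of its lower edges is offered with probability $o_i$. By induction, these state probabilities hold at every depth.

A free vertex has error at most $\varepsilon'$, and so does a burdened inner vertex. A burdened root has error 0. No leaf is burdened, because $f_L=\alpha$. Hence every class is passed with probability at least $\alpha$.

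**Lower bound for votes.** Let $\gamma>0$ and $0\le u<\min\{1,2\lambda\varepsilon\}$. Since $1-1/(2\alpha)=1/(2\lambda)$, there are rationals $u'\in(u,1]$, $\alpha'\in[\alpha,1)$ and $\beta\in(0,1/2)$ with $u'(1-\beta/\alpha')<\varepsilon$. Take a large $N$ for which $a=\alpha'N$ and $\beta N$ are integers.

The classes are the $a$-subsets $A$ of $[N]$. Class $A$ spreads mass $u'$ uniformly over the instances $(A,B)$ with $B\subset A$ and $|B|=\beta N$. Its remaining mass is on a private instance that all hypotheses label correctly. For $t\in[N]$, let $h_t(A,B)=A$ if $t\in B$. Otherwise let it be a wrong label that depends only on $A$. If $t\in A$, the error of $h_t$ on class $A$ is $u'(1-\beta/\alpha')<\varepsilon$. So $(\ast)$ applies.

A weighted vote of these hypotheses is given by a probability vector $v$ on $[N]$. Let $A$ consist of its $a$ lightest coordinates. Then $v(A)\le\alpha'$, and $v_t\le1/(N-a)$ for $t\in A$. For a uniform $B$, the membership indicators are negatively correlated, so
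$$\mathbb E\,v(B)\le\beta,\qquad\operatorname{Var}v(B)\le\sum_{t\in A}v_t^2\le\frac1{N-a}.$$
By Chebyshev's inequality, $\mathbb P[v(B)<1/2]\to1$ as $N\to\infty$, uniformly in $v$. The vote errs on all such instances. Its error on class $A$ therefore exceeds $u$ for large $N$. $\square$

The first two constructions bound *every* classifier, including those that ignore the weak learner. Label noise is not needed for the bounds on ensembles: one can give each labeled example its own copy of the instance and keep the predictions of the weak hypotheses.

Theorem 2 takes the worst case over $K$. For a fixed $K$, the deterministic value is determined up to an additive $2\varepsilon$, and exactly when $K\le\lambda+1$.

**Proposition 3.** *Let $\gamma>0$, and let $V^K_{\rm det}$ be the deterministic value for exactly $K$ classes. Then*
$$\min\{1,(K-1)\varepsilon,\lfloor\lambda\rfloor\varepsilon\}\le V^K_{\rm det}\le\min\{1,(K-1)\varepsilon,(\lambda+1)\varepsilon\}.$$

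*Proof.* By Lemma 1, we can fix a round $t_{kj}=t_{jk}\in G_k\cap G_j$ for each pair. Predict $k$ if $h_{t_{kj}}(x)=k$ for all $j\ne k$, and predict arbitrarily if no class qualifies. At most one class qualifies, and a union bound gives error below $(K-1)\varepsilon$. Together with Theorem 2, this proves the upper bound.

For the lower bound, take a star with $M=\min\{K-1,\lfloor\lambda\rfloor\}$ leaves. Each leaf has all its mass on its edge. The center has a rational mass $\varepsilon'<\min\{\varepsilon,1/M\}$ on each edge. All other mass, including that of any further classes, is on private instances. Every deterministic classifier has worst-class error at least $M\varepsilon'$.

With probability $1-\alpha$, give all edges to the leaves. Otherwise give one uniformly chosen edge to its leaf and the rest to the center. The center is passed with probability at least $\alpha$, and each leaf with probability $1-\alpha+\alpha/M\ge\alpha$. Apply $(\ast)$ and let $\varepsilon'\to\min\{\varepsilon,1/M\}$. $\square$

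### C. Optimality of the number of rounds

Call a booster *feedback-driven* if its queries depend only on the parameters, its own randomness, and the earlier vectors $\boldsymbol r_t$. Its final aggregation may use the whole sample. Algorithm 1 and the algorithm of [1] are feedback-driven.

**Theorem 4.** *Consider boosters that make $T$ calls and output a randomized ensemble.*

*(a) Let $0<\gamma\le1/4$, let $K$ be even, and let $T<\ln(1+\gamma K)/(4\gamma)$. For every $\theta$, there are a sample and a weak learner on which every booster has $\hat U_S\ge1/2$.*

*(b) Let $0<\gamma,\eta\le1/10$, $\lambda\varepsilon\le\eta$, $K-1\ge(\gamma\eta)^{-40}$ and $T\le\ln(K-1)/(1024\gamma\eta^2)$. For every feedback-driven booster, there are a sample and a weak learner on which $\hat U_S>(1+\eta)\lambda\varepsilon$ with probability at least $1/2$.*

For $K\ge\gamma^{-2}$, the threshold in (a) has order $\gamma^{-1}\log K$.

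*Proof of (a).* Give each class one private instance, and group the classes into $K/2$ pairs, all initially *unresolved*. When $u$ pairs are unresolved, the weak learner permanently resolves the $\lceil2\gamma u\rceil$ heaviest of them under the current query. It labels all resolved pairs correctly. In each unresolved pair, it gives both instances the label of the heavier class. The failed classes have weight at most $(1-2\gamma)/2=1-\alpha$, so this answer is valid.

The number $u_t$ of unresolved pairs satisfies $u_{t+1}\ge(1-2\gamma)u_t-1$. Since $1-2\gamma\ge e^{-4\gamma}$,
$$1+2\gamma u_T\ge e^{-4\gamma T}(1+\gamma K)>1.$$
Some pair is still unresolved. Its two instances lie in the same cell, so one of its classes has error at least $1/2$. $\square$

*Proof of (b).* Put $M=K-1$ and $\zeta=\gamma\eta$, and note that $2\gamma\le1/\lambda\le4\gamma$. Choose rationals $0<p'<p\le1/2$ with
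$$p\ge\frac{1+\eta}{\lambda},\qquad p'\le\frac{1-6\eta}{\lambda},\qquad p-p'\le\frac{8\eta}\lambda.$$
Choose a rational $\pi\in(0,1)$ with
$$\frac{\pi(1-3\eta)}{\lambda}<\varepsilon,\qquad\frac{\pi}{1+\pi}>(1+\eta)\lambda\varepsilon.\tag{3}$$
This is possible because both strict inequalities hold at $\pi=(1+3\eta)\lambda\varepsilon$.

*The sample.* Draw independent Bernoulli$(p)$ bits $\chi_{tj}$ for $t\in[T]$ and $j\in[M]$. Set
$$Z_j=\prod_t\Bigl(\frac{p'}p\Bigr)^{\chi_{tj}}\Bigl(\frac{1-p'}{1-p}\Bigr)^{1-\chi_{tj}},\qquad\nu_j=\frac{Z_j}{\sum_iZ_i}.$$
Class $j\in[M]$ consists of one instance $x_j$. Class 0 has mass $\pi\nu_j$ on a further instance $x_j'$ for each $j$, and mass $1-\pi$ on an instance $x_0$.

*The weak learner.* If $w_{t,0}\le1-\alpha$, it labels $x_j$ and $x'_j$ with $j$ for all $j$, and labels $x_0$ with 1. This hypothesis fails exactly class 0. Otherwise let
$$J_t=\{j\in[M]:\chi_{tj}=1\text{ or }w_{t,j}>M^{-1/4}\}.$$
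The learner labels $x_j$ and $x'_j$ with $j$ for $j\in J_t$, and labels everything else with 0. This hypothesis passes exactly $J_t$ among $[M]$, and its error on class 0 is $\pi\nu(J_t)$. If it is not a valid answer, the learner returns the perfect classifier instead. So Definition 1 always holds.

*An idealized run.* Suppose the booster is told that exactly $\{0\}\cup J_t$ is passed in every round of the second type. In this run, $\boldsymbol w_t$ is independent of $(\chi_{tj})_j$. In a round of the second type, the weight of $\{0\}\cup J_t$ has conditional mean at least $1-\alpha+p\alpha\ge\alpha+2\zeta$ and conditional variance at most $M^{-1/4}$. Moreover, $\mathbb EZ_j=1$, $\mathbb E[Z_j\chi_{tj}]=p'$, and
$$\mathbb EZ_j^2=\Bigl(1+\frac{(p-p')^2}{p(1-p)}\Bigr)^T\le e^{512\gamma\eta^2T}\le M^{1/2}.$$
Consider the following events.

1. The weight of $\{0\}\cup J_t$ is at least $\alpha$ in every round of the second type.
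2. $M^{-1}\sum_jZ_j\ge1-\zeta$, and $M^{-1}\sum_jZ_j\chi_{tj}\le p'+\zeta$ for all $t$.
3. $\sum_jZ_j^2\le8M^{3/2}$.

By the inequalities of Chebyshev and Markov, one of them fails with probability at most
$$2(T+1)\zeta^{-2}M^{-1/4}+\tfrac18\le2M^{-3/20}\ln M+\tfrac18<\tfrac12.$$
Here we used $T+1\le\zeta^{-2}\ln M$ and $M\ge\zeta^{-40}\ge10^{80}$.

Suppose all three hold. In any round, at most $M^{1/4}$ classes have weight above $M^{-1/4}$. By Cauchy–Schwarz, they contribute at most $\sqrt8M^{-1/8}\le\zeta$ to $M^{-1}\sum_jZ_j$. Hence
$$\nu(J_t)\le\frac{p'+2\zeta}{1-\zeta}\le\frac{1-3\eta}\lambda.$$
By (3), class 0 is indeed passed in every round of the second type. So the real run coincides with the idealized one, and $x_j$ and $x_j'$ lie in the same cell for every $j$.

An ensemble with worst-class error $e$ predicts $j$ on that cell with probability at least $1-e$. Its error on class 0 is then at least $\pi(1-e)$. Thus $e\ge\pi/(1+\pi)>(1+\eta)\lambda\varepsilon$. Finally, by averaging, fix bits $\chi$ for which this happens with probability at least $1/2$ over the booster's randomness. $\square$

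### D. Generalization bound

Now let $S_k$ consist of $n_k$ independent draws from $D_k$. Define the generalization gap of the *weak* hypotheses by
$$\Gamma_k=\sup_{h\in H}\bigl(R_{D_k}(h)-\hat R_{S_k}(h)\bigr).$$

**Theorem 5.** *The randomized output of Algorithm 1 satisfies, for every $k$,*
$$R_{D_k}(q)\le\Lambda(\varepsilon+\Gamma_k).$$
*Suppose that step 4 computes $\mu$ from an independent validation sample with $n'_k$ draws from each $D_k$. Then, with probability at least $1-\delta$, for every $k$,*
$$R_{D_k}(\bar h)\le(\Lambda+1)(\varepsilon+\Gamma_k)+6\sqrt{\frac{\ln(2K/\delta)}{n'_k}}.$$

*Proof.* For $t\in G_k$ we have $R_{D_k}(h_t)\le\varepsilon+\Gamma_k$. Averaging $1-q_k\le\Lambda d_k$ over $D_k$ gives the first claim.

For the second, condition on $S$ and $h_1,\dots,h_T$. Fix $k$ and put $\kappa=\ln(2K/\delta)\ge1$. Let $v_c=D_k(c)-\mu_{ck}$, where $D_k(c)$ is the probability of cell $c$. Consider the norm
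$$\|v\|_*=\max\{u\cdot v:\|u\|_\infty\le1,\ \|u\|_2\le\sqrt{2\kappa}\}=\min_{v'+v''=v}\bigl(\|v'\|_1+\sqrt{2\kappa}\,\|v''\|_2\bigr).$$
The equality is the usual formula for the dual of a maximum of two norms.

Since $\mathbb E\|v\|_2^2\le1/n'_k$, we have $\mathbb E\|v\|_*\le\sqrt{2\kappa/n'_k}$. Changing one validation instance changes $\|v\|_*$ by at most $2/n'_k$. By McDiarmid's inequality,
$$\|v\|_*\le2\sqrt{2\kappa/n'_k}\tag{4}$$
except with probability $e^{-\kappa}$. Now write
$$R_{D_k}(\bar h)-R_{D_k}(q)=\sum_c\mu_{ck}\xi^k_c+v\cdot\xi^k.$$

As in Theorem 1, a cell with $q_k(c)<1$ has $D_k(c)\le\varepsilon+\Gamma_k$. Also $\|v\|_\infty\le\|v\|_*$. By Lemma 3(a), the first term is at most $\varepsilon+\Gamma_k+\|v\|_*$.

For the second term, condition on the validation sample and take an optimal decomposition $v=v'+v''$. Always $v'\cdot\xi^k\le\|v'\|_1$. By Lemma 3(b) and the Chernoff bound, $v''\cdot\xi^k\le\sqrt{2\kappa}\,\|v''\|_2$ except with probability $e^{-\kappa}$. So the second term is at most $\|v\|_*$.

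The claim follows from (4), the inequality $4\sqrt2<6$, and a union bound over the classes. $\square$

For comparison with [1], let $H_k=\{x\mapsto I(h(x)\ne k):h\in H\}$. Its empirical Rademacher complexity is
$$\mathfrak R_{S_k}(H_k)=\frac1{n_k}\,\mathbb E_{\boldsymbol\sigma}\sup_{f\in H_k}\sum_{i=1}^{n_k}\sigma_if(x_i),$$
where the $x_i$ are the elements of $S_k$ and the $\sigma_i$ are independent uniform signs.

**Corollary 6.** *Suppose $\mathfrak R_{S_k}(H_k)\le C/\sqrt{n_k}$ for all $k$. Put $n_{\min}=\min_kn_k$, $n'_{\min}=\min_kn'_k$ and*
$$\tilde\varepsilon=1-\theta+\frac{2C}{\sqrt{n_{\min}}}+3\sqrt{\frac{\ln(2K/\delta)}{2n_{\min}}}.$$
*In the setting of Theorem 5, with probability at least $1-2\delta$,*
$$U_D(q)\le\Lambda\tilde\varepsilon,\qquad U_D(\bar h)\le(\Lambda+1)\tilde\varepsilon+6\sqrt{\frac{\ln(2K/\delta)}{n'_{\min}}}.$$

*Proof.* By [19, Theorem 3.3], $\Gamma_k\le2\mathfrak R_{S_k}(H_k)+3\sqrt{\ln(2/\delta')/(2n_k)}$ with probability at least $1-\delta'$. Take $\delta'=\delta/K$ and apply Theorem 5. $\square$

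These bounds involve neither $T$ nor the imbalance ratio. So the qualitative message of [1], that the size of the smallest class is what matters, remains correct. The next result shows that the factor $\lambda$ must multiply the generalization gap as well as $\varepsilon$.

**Proposition 7.** *Let $\gamma>0$, $0<\Gamma<\theta$, $\lambda(\varepsilon+\Gamma)\le1/2$ and $\tau>0$. There are distributions $D_1,\dots,D_K$ on which every randomized classifier has $U_D\ge\lambda(\varepsilon+\Gamma)-\tau$, and which have the following property. For all large $n$ there is a set $H$ such that, with probability at least $1-\tau$, a sample of $n$ instances per class admits a $(\gamma,\theta)$-weak learner in $H$ and satisfies $\max_k\Gamma_k\le\Gamma+\tau$.*

*Proof.* Take the randomized lower-bound construction of Theorem 2 at accuracy $\theta-\Gamma$, with its finite hypothesis set $H_0$. Since $\lambda(\varepsilon+\Gamma)\le1/2$, the value it approaches is $\lambda(\varepsilon+\Gamma)$. Append to each instance an independent coordinate, uniform on $[0,1]$. The lower bound persists, because this coordinate can be averaged out of any randomized classifier. The sample points are now almost surely distinct.

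Let $H$ consist of the functions obtained from a member of $H_0$ by relabeling, for each $k$, at most $\lceil\Gamma n\rceil$ points as $k$. Such changes leave $R_{D_k}$ unchanged and lower $\hat R_{S_k}$ by at most $\Gamma+1/n$.

By the law of large numbers for $H_0$, two things hold with probability tending to one. First, all $\Gamma_k\le\Gamma+\tau$. Second, $R_{D_k}(h)<\varepsilon+\Gamma$ implies $\hat R_{S_k}(h)<\varepsilon+\Gamma$ for all $h\in H_0$ and all $k$. Correcting up to $\lceil\Gamma n\rceil$ training mistakes in each class brings these training errors below $\varepsilon$. Then $(\ast)$ gives the weak learner. $\square$

## VII. Conclusion

We determined the worst-class error that class-wise weak learning can guarantee. For small $\varepsilon$, it is $2\lambda\varepsilon$ with votes, $(\lambda+1)\varepsilon$ with deterministic ensembles, and $\lambda\varepsilon$ with randomized ones. Weighting pairs of classes approaches the last two values in $O(\gamma^{-1}\log K)$ rounds, and both guarantees extend to unseen data. We leave open the exact values for each fixed $K$, and whether a booster that inspects individual predictions when choosing its queries can improve the factor $\eta^{-2}$.
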